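# Optimal Active Identification of Nonlinear Systems Without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear system often reveals its parameters only in particular states, and reaching those states requires a model. Existing guarantees for active identification resolve this circularity by resetting the system between experiments, or by assuming that disturbances are small and can be corrected step by step. Mania, Jordan and Recht (2022) asked whether a single trajectory suffices when the system needs several steps to recover from a disturbance, when only some feature directions can be excited, or when the features are infinite-dimensional.

We answer these three questions with one algorithm. For dynamics that are linear in arbitrary bounded features, with Gaussian noise, its sample complexity is within a factor $\widetilde O(d_\phi(d_\phi+d_x))$ of the worst-start complexity of the best algorithm tailored to the true system. No controllability, stability, smoothness or warm start is assumed, and a factor $d_\phi^2/\log d_\phi$ is unavoidable. In infinite dimensions the information gain replaces $d_\phi$. We also show that optimal experiment design is possible along one trajectory, and use this to attain the exact local minimax estimation risk. Our approach builds on the reduction of experiment design to policy optimization of Wagenmaker, Shi and Jamieson (2023).

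## 1 Introduction

Many physical systems cannot be returned to a chosen state at will. Each experiment then begins where the previous one ended, and a bad plan affects all later data. We study this problem for systems of the form

$$x_{t+1}=A_\star\,\phi(x_t,u_t)+w_t, \tag{1}$$

where $x_t\in\mathbb R^{d_x}$ is the state, $u_t$ the input, $w_t$ the noise, $\phi$ a known feature map of dimension $d_\phi$, and $A_\star$ is unknown.

***When does one trajectory suffice?*** Mania et al. (2022) identify (1) by planning a reference trajectory and tracking it. They need Lipschitz features, a warm start, and a bound on the one-step growth of the tracking error. If that error can grow, as it does in underactuated systems, the noise must be exponentially small in the planning horizon. Their closing list of open questions includes multi-step recovery, features that can be excited only in a subspace, and kernel models.

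***How much is lost by not knowing the system while exploring it?*** An experimenter who knew $A_\star$ could steer directly to informative states. With resets, Wagenmaker et al. (2023) compete with such an experimenter by linearizing a design objective and passing each linearization to a policy optimizer. They then rerun the learned policies from the same initial state. That step is unavailable on a single trajectory.

Our contributions are as follows.

1. We give a reset-free algorithm whose sample complexity, on every system, is within $\widetilde O(d_\phi(d_\phi+d_x))$ of the best achievable from a worst-case initial state (Theorem 1). One run serves all identification targets. This answers the three questions above, both for Gaussian noise and in the bounded-noise model of Mania et al.
2. We show that a factor $d_\phi^2/\log d_\phi$ is necessary (Theorem 2). The price of not knowing the system is therefore $\widetilde\Theta(d_\phi^2)$ over systems with $d_x\le d_\phi$.
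3. We extend optimal experiment design to a single trajectory, for all concave, monotone, homogeneous criteria (Theorem 3). This yields the exact local minimax constant for quadratic losses (Theorem 4).

### 1.1 Motivating Example

Suppose one feature is active only while a door is open. About once every $d$ steps the learner can try a key $u\in\mathbb R^d$, and the door opens if $u$ is aligned with an unknown vector $\xi$. Each attempt also gives a noisy measurement of $\langle\xi,u\rangle$. Appendix D writes this system in the form (1).

Random inputs rarely open the door. Tracking does not apply, since the features are discontinuous and the opportunities are created by the noise. An experimenter who knows $\xi$ needs a constant number of attempts, while any learner needs nearly $d^2$. However, each plan that fails because the model is wrong also improves the model. Our upper bound shows that this happens in every system, and that it limits the number of failures.

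## 2 Related Work

**Identification from one trajectory.** Active identification of linear systems is well understood (Wagenmaker and Jamieson, 2020; Wagenmaker et al., 2021). Passive data suffice for some nonlinear classes, such as stable generalized linear systems (Foster et al., 2020) and stable systems with analytic features (Musavi et al., 2024). For general features, the strongest guarantee we know is that of Mania et al. (2022). Buisson-Fenet et al. (2020) and Arbelaiz et al. (2026) propose information-seeking controllers similar in spirit to our Algorithm 1. We know of no comparable sample complexity bound for them.

**Exploration with resets.** Our starting point is the Frank–Wolfe reduction of Wagenmaker et al. (2023), which develops ideas of Hazan et al. (2019) and Wagenmaker and Jamieson (2022). Lee et al. (2024) treat nonlinearly parameterized systems, and Sukhija et al. (2023) treat kernel models. All of these works use resets.

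**Reinforcement learning.** The principle that a plan either succeeds or reaches an uncertain region goes back to Kearns and Singh (2002), and Mania et al. also use it. Our Lemma 2 is a variant of the simulation lemma of Kakade et al. (2020) and of the Hellinger chain rule of Foster et al. (2021). Sukhija et al. (2024) bound non-episodic regret under stability assumptions. Tarbouriech and Lazaric (2019) and Cheung (2019) optimize nonlinear objectives along one trajectory of a finite MDP.

**Design and bandits.** Our design algorithm combines the approachability argument of Blackwell (1956) with the regret-minimization view of design of Allen-Zhu et al. (2021). Our lower bound uses the Gaussian-prior argument of Rusmevichientong and Tsitsiklis (2010), and is related to the burn-in cost of ridge bandits (Rajaraman et al., 2024).

## 3 Preliminaries

**Notation.** We write $\|v\|_V^2=\langle v,Vv\rangle$ and $\langle Q,\Lambda\rangle=\operatorname{tr}(Q\Lambda)$. The vector $\operatorname{vec}(A)$ stacks the rows of $A$. The letters $c,C$ denote universal positive constants, which we do not optimize.

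**Setting.** The map $\phi$ is Borel, takes values in a separable Hilbert space of dimension $d_\phi\le\infty$, and satisfies $\|\phi\|\le1$. We write $\phi_t=\phi(x_t,u_t)$. The learner knows $\sigma$ and a bound $B\ge\|A_\star\|_{\rm op}$. Except in Proposition 2, the noise is i.i.d. $\mathcal N(0,\sigma^2I)$.

Inputs lie in an arbitrary Borel space. Policies may be randomized and history-dependent. We take them to be universally measurable, so that dynamic programming and measurable near-optimal selections are available (Bertsekas and Shreve, 1978).

**Estimation.** Fix $\delta\in(0,1/16]$ and $\lambda=\sigma^2/B^2$. Define

$$\Lambda_t=\sum_{s\le t}\phi_s\phi_s^\top,\qquad V_t=\Lambda_t+\lambda I,\qquad \widehat A_t=\sum_{s\le t}x_{s+1}\phi_s^\top V_t^{-1},$$

$$\gamma_t=\log\det(I+\Lambda_t/\lambda),\qquad \beta_t=1+2\sqrt{\gamma_t+2\log(5^{d_x}/\delta)},\qquad D_t=\beta_t^2(1+\gamma_t).$$

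The last three quantities are nondecreasing in $t$. The confidence set is

$$\mathcal C_t=\big\{A:\ \|A\|_{\rm op}\le B,\ \ \|(A-\widehat A_s)V_s^{1/2}\|_{\rm op}\le\sigma\beta_s\ \text{ for all } s\le t\big\}.$$

If $d_\phi<\infty$, then $\gamma_t\le d_\phi\log(1+t/\lambda)$, and so $D_t\le C\bar D_t$ for

$$\bar D_t=d_\phi\big(d_\phi+d_x+\log\tfrac1\delta\big)\log^2(e+tB^2/\sigma^2).$$

### 3.1 Targets and Benchmarks

A *target* is a set $Z$ of vectors in feature space. The error of an estimate $\widetilde A$ is $\|\widetilde A-A_\star\|_Z$, where $\|\Delta\|_Z=\sup_{z\in Z}\|\Delta z\|$. The unit sphere gives the operator norm. The set $\{\phi(x,u):(x,u)\in\mathcal X\}$ gives the worst prediction error on a region $\mathcal X$.

An algorithm chooses inputs, a stopping time $\tau$ and an estimate $\widetilde A$. It is *$(\epsilon,\delta)$-correct at $A$* if, from every initial state,

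$$\mathbb P_A\big(\tau<\infty,\ \|\widetilde A-A\|_Z>\epsilon\big)\le\delta .$$

**Definition 1 (Tailored complexity).** $T_\star(Z,\epsilon)$ is the least $n\ge1$ for which some algorithm is $(\epsilon,1/16)$-correct at every $A$ with $\|A\|_{\rm op}\le7B$ and, under $A_\star$, stops within $n$ steps with probability at least $3/4$ from every initial state.

This competitor may be designed with knowledge of $A_\star$, so it only has to verify its guess. We use the worst initial state because a learner without resets cannot avoid a trap that can be recognized only by entering it.

**Definition 2 (Excitation time).** Let

$$\mathcal V=\{v:\ \|v\|\le6B,\ \langle v,z\rangle=3\epsilon\text{ for some }z\in Z\}.$$

$T_{\rm ex}(Z,\epsilon)$ is the least $H\ge1$ such that, for every initial state and every $v\in\mathcal V$, some policy achieves

$$\sum_{h=1}^H\langle v,\phi_h\rangle^2\ge\sigma^2/16 \tag{2}$$

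with probability at least $1/2$ under $A_\star$.

## 4 Active Identification Without Resets

Every correct algorithm must be able to excite the directions in $\mathcal V$.

**Proposition 1.** *For every system, target and accuracy, $T_{\rm ex}(Z,\epsilon)\le T_\star(Z,\epsilon)$.*

We now show that this necessary condition is also sufficient.

### 4.1 Algorithm and Upper Bound

We divide the trajectory into blocks. Let $\widehat A,V,\beta$ denote the values at the start of a block of length $H$, and let $L=\sum_{h=1}^H\phi_h\phi_h^\top$ be the covariates collected during it. The *uncertainty* of the block is

$$b=\min\{1,\ \beta^2\langle V^{-1},L\rangle\}.$$

> **Subroutine Block$(H,R,\eta)$.** The input $R$ is a function of $L$ with values in $[0,1]$, and $\eta\in(0,1/2]$.
> 1. In the model $\widehat A$, from the current state, find an $H$-step policy whose value $\mathbb E[R+10b/\eta]$ is at least $1-\eta$ times the supremum.
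> 2. Run it on the system and update the estimates.

> **Algorithm 1 (Reset-free identification).** Set $H=1$, $n=0$ and $C_0=3\cdot10^7$. Repeat:
> 1. Run Block$(H,b,1/2)$ and increase $n$ by one.
> 2. If $n>C_0D_t$ at the current time $t$, double $H$ and set $n=0$.

Since $V^{-1}$ is the gradient of $\log\det V$, each block is a Frank–Wolfe step for $D$-optimal design with a clipped reward. Below the clipping level, the true and estimated systems are hard to distinguish. At the clipping level, the block has already been informative. The algorithm therefore never needs an accurate model of the regions it is trying to reach.

Let $\tau(Z,\epsilon)$ be the first block boundary at which $\mathcal C_t$ has diameter at most $\epsilon$ in $\|\cdot\|_Z$. The estimate is any element of $\mathcal C_t$, or zero if this set is empty. The inputs do not depend on $Z$ or $\epsilon$.

**Theorem 1.** *Stopping Algorithm 1 at $\tau(Z,\epsilon)$ is $(\epsilon,\delta)$-correct at every $A$ with $\|A\|_{\rm op}\le B$. With probability at least $1-3\delta$, simultaneously for all $Z$ and $\epsilon$, every block boundary $t\le\tau(Z,\epsilon)$ satisfies*

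$$t\le C\,D_t\,T_{\rm ex}(Z,\epsilon)\le C\,D_t\,T_\star(Z,\epsilon). \tag{3}$$

*In particular, if $d_\phi<\infty$, then*

$$\tau(Z,\epsilon)\le C\,T_{\rm ex}\cdot d_\phi\big(d_\phi+d_x+\log\tfrac1\delta\big)\log^2\!\Big(e+\frac{T_{\rm ex}d_\phi d_xB^2}{\sigma^2\delta}\Big).$$

The two corollaries below address the questions of Mania et al. Both hold on the event of Theorem 1.

**Corollary 1 (Multi-step recovery and subspaces).** *Let $d_\phi<\infty$, let $P$ be the orthogonal projection onto a subspace, and let $Z$ be the unit sphere of that subspace. Suppose that for each $v$ some feedback policy achieves*

$$\max_{h\le H_0}|\langle v,\phi_h\rangle|\ge\alpha\|Pv\|$$

*with probability at least $p$ from every state. Then*

$$\tau(Z,\epsilon)=\widetilde O\Big(\frac{H_0\,d_\phi(d_\phi+d_x)}{p}\Big(1+\frac{\sigma^2}{\alpha^2\epsilon^2}\Big)\Big).$$

The policy may take any number of its $H_0$ steps to recover from a disturbance, and the noise level is unrestricted. The exploration rule is not told $H_0$, $\alpha$, $p$ or the subspace.

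**Corollary 2 (Kernel models).** *Let $d_\phi=\infty$, and fix $d_x$ and $\delta$. If $\gamma_t$ is at most polylogarithmic in $t$, then $\tau\le T_\star\operatorname{polylog}(T_\star)$. If $\gamma_t=O(t^a)$ with $a<1/2$, then $\tau=O(T_\star^{1/(1-2a)})$.*

The same algorithm works when the noise is bounded and its law is unknown.

**Proposition 2 (Bounded noise).** *Suppose instead that $w_t$ has conditional mean zero and $\|w_t\|\le\sigma$. In Block, use deterministic feedback policies and replace the expectation by the infimum over disturbance sequences with $\|w_h\|\le2\sigma$. In Definition 2, require a deterministic feedback policy that achieves (2) for all disturbance sequences with $\|w_h\|\le3\sigma$. Then the correctness statement of Theorem 1 and its bounds in terms of $T_{\rm ex}$ remain valid.*

**Remark 4.1 (Comparison to Mania et al.).** Suppose $\phi$ is $L_\phi$-Lipschitz in the state, noiseless plans of length $H_0$ achieve alignment $\alpha$, and tracking errors can be kept from growing by more than a factor $\nu$ per step. Under disturbances of size $3\sigma$, tracking achieves alignment $\alpha/2$ whenever

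$$\sigma\le\frac{\alpha}{6L_\phi\sum_{h<H_0}\nu^h}.$$

Up to the numerical constant, this is their regime. Proposition 2 covers it without a warm start, and allows any robust feedback policy in place of tracking.

**Remark 4.2 (Scope).** Like Mania et al., we assume a planner for the estimated model and make no claim of computational efficiency. We do not address their questions on partial observations or misspecification. In infinite dimensions, (3) is useful when $\gamma_t=o(\sqrt t)$.

### 4.2 Lower Bound on the Price of Not Knowing the System

**Theorem 2.** *For every sufficiently large $d$ there is a feature map with $d_x=2$ and $d_\phi=d+1$ such that the following holds with $\sigma=1$, $B=54d$, $\epsilon=B/3$ and $Z$ the unit sphere. For every algorithm that is $(\epsilon,1/16)$-correct at all $A$ with $\|A\|_{\rm op}\le B$, there is an $A_\star$ in this ball with $T_\star\le5d$ on which, from $x_1=0$,*

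$$\mathbb P\Big(\tau>c\,\frac{d^2}{\log d}\,T_\star\Big)\ge\frac12 .$$

On these systems Theorem 1 gives $\tau\le Cd^2\log^2(d)\,T_\star$ for constant $\delta$. The two bounds match up to logarithms. We do not claim that the term $d_\phi d_x$ is necessary when $d_x\gg d_\phi$.

Theorem 2 concerns coarse accuracy. The next section shows that the loss in information rate vanishes on long trajectories.

## 5 Optimal Experiment Design on a Single Trajectory

Let $d_\phi<\infty$. We wish to maximize a criterion

$$\Psi(\Lambda)=\inf_{Q\in\mathcal Q}\langle Q,\Lambda\rangle,$$

where $\mathcal Q$ is a nonempty closed convex set of positive semidefinite matrices. Without changing $\Psi$, we take $\mathcal Q$ to be closed under adding positive semidefinite matrices. Every concave, monotone, positively homogeneous criterion has this form on positive definite matrices. Examples are $\lambda_{\min}(\Lambda)$, $\det(\Lambda)^{1/d_\phi}$ and $1/\operatorname{tr}(W\Lambda^{-1})$ (Pukelsheim, 2006).

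For a block length $H$ and a clipping level $M>0$, define

$$\psi_{H,M}=\inf_{Q\in\mathcal Q}\ \inf_x\ \sup_\pi\ \mathbb E_{A_\star,x,\pi}\big[\min\{M,\langle Q,L\rangle\}\big].$$

The policy here may depend on $Q$, so no single policy needs to excite every direction.

> **Algorithm 2 (Reset-free design).** Given $H,M,\eta$, repeat for $k=1,\dots,K$:
> 1. With the current $V$, set $Q_k=\arg\min_{Q\in\mathcal Q}\big\{\langle Q,V\rangle-\frac M\eta\log\det Q\big\}$.
> 2. Run Block$(H,R_k,\eta)$ with $R_k=\min\{1,\langle Q_k,L\rangle/M\}$.

**Theorem 3.** *With probability at least $1-3\delta$, after $T=KH$ steps Algorithm 2 satisfies*

$$\Psi(V_T)\ge(1-\eta)^5K\,\psi_{H,M}-\frac{CM\bar D_T}{\eta}.$$

For example, suppose an experimenter who knows $A_\star$ can reach $\Psi\ge M$ in $H$ steps, with probability $1-\eta$, from every state. Then the learner collects $(1-O(\eta))M$ per block once $K\ge\bar D_T/\eta^2$. Algorithm 2 is the reduction of Wagenmaker et al. (2023) applied to a barrier smoothing of $\Psi$. The barrier removes the need for a smooth objective or for an initial phase that collects full-rank data.

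### 5.1 Competing with the Best Trajectory

Suppose $\mathcal Q$ is generated by a compact convex set $\mathcal Q_0$ of matrices $0\preceq Q\preceq I$, as it is for $\lambda_{\min}$. Let

$$U_H(Q;x)=\sup_\pi\mathbb E_{A_\star,x,\pi}\langle Q,\Lambda_H\rangle,\qquad \rho=\sup_{H,\,Q\in\mathcal Q_0,\,x,\,x'}\big(U_H(Q;x)-U_H(Q;x')\big).$$

The *recovery cost* $\rho$ is the most that an optimal experimenter can lose by starting in a bad state.

**Corollary 3.** *For every system, $\rho$ is finite and $g(Q)=\lim_HU_H(Q;x)/H$ exists and does not depend on $x$. Let $\psi_\star=\inf_{Q\in\mathcal Q_0}g(Q)$. Every input strategy, even one that knows $A_\star$, satisfies*

$$\mathbb E\Psi(\Lambda_T)\le\Psi(\mathbb E\Lambda_T)\le T\psi_\star+\rho .$$

*For $T\ge8$, run Algorithm 2 with $H=M=\lceil T^{1/3}\rceil$, $\eta=T^{-1/3}$ and $K=\lfloor T/H\rfloor$, with arbitrary inputs in any remaining steps. Then with probability at least $1-3\delta$,*

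$$\Psi(V_T)\ge T\psi_\star-C(\rho+\bar D_T)T^{2/3}.$$

### 5.2 From Optimal Design to Optimal Estimation

Consider the loss $\|\operatorname{vec}(\widetilde A-A)\|_{\mathcal H}^2$ for a given $\mathcal H\succeq0$. Wagenmaker et al. (2023) show that losses of this form govern the excess cost of certainty-equivalent control. Let $W$ be the sum of the $d_x$ diagonal blocks of $\mathcal H$. Assume $W\succ0$, and rescale so that $W\succeq I$.

Take $\Psi(\Lambda)=1/\operatorname{tr}(W\Lambda^{-1})$. With $Y=W^{1/2}\Lambda^{-1}W^{1/2}$, its gradient is $W^{-1/2}Y^2W^{-1/2}/(\operatorname{tr}Y)^2\preceq I$. Corollary 3 therefore applies with $\mathcal Q_0$ the closed convex hull of these gradients. Define

$$\mathrm{Risk}_T(r)=\sup_{\|A-A_\star\|_{\rm op}\le r}\mathbb E_A\|\operatorname{vec}(\widetilde A-A)\|_{\mathcal H}^2 .$$

**Theorem 4.** *Let $\|A_\star\|_{\rm op}<B$. Every sequence of adaptive input strategies and estimators satisfies*

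$$\lim_{r\to0}\liminf_{T\to\infty}T\cdot\mathrm{Risk}_T(r)\ge\sigma^2/\psi_\star .$$

*If $\psi_\star>0$, the design of Corollary 3 with $\delta=T^{-6}$ and $\widetilde A=\widehat A_T$ satisfies*

$$\lim_{r\to0}\limsup_{T\to\infty}T\cdot\mathrm{Risk}_T(r)=\sigma^2/\psi_\star .$$

Thus one trajectory gives the locally uniform parametric rate exactly when $\psi_\star>0$, and Algorithm 2 then attains the optimal constant.

## A Technical Tools

We use the self-normalized inequality of Abbasi-Yadkori et al. (2011), in the Hilbert space form of Abbasi-Yadkori (2012). If $\phi_s$ is predictable and $\zeta_s$ is conditionally $\sigma$-sub-Gaussian, then with probability at least $1-\delta'$,

$$\Big\|\sum_{s\le t}\zeta_s\phi_s\Big\|_{V_t^{-1}}^2\le\sigma^2\big(\gamma_t+2\log(1/\delta')\big)\quad\text{for all }t .$$

**Lemma 1.** *Under either noise model, with probability at least $1-\delta$, $A_\star\in\mathcal C_t$ for all $t$.*

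*Proof.* Let $S_t=\sum_{s\le t}w_s\phi_s^\top$. Then $(\widehat A_t-A_\star)V_t^{1/2}=(S_t-\lambda A_\star)V_t^{-1/2}$. The term involving $A_\star$ has norm at most $\sqrt\lambda B=\sigma$.

Take a $1/2$-net of the unit sphere of $\mathbb R^{d_x}$ of size at most $5^{d_x}$. Then $\|S_tV_t^{-1/2}\|_{\rm op}\le2\max_a\|S_t^\top a\|_{V_t^{-1}}$, with the maximum over the net. Apply the inequality above to $\zeta_s=\langle a,w_s\rangle$ with $\delta'=5^{-d_x}\delta$. ∎

Let $\mathfrak h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and recall that $\mathfrak h^2\le\mathrm{KL}$. For $f$ with values in $[0,1]$, the triangle inequality in $L^2$ gives

$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\big|\le\mathfrak h(P,P'). \tag{4}$$

Since $(y-z)_+^2\ge(1-\eta)y^2-z^2/\eta$ for $y,z\ge0$, it follows that

$$\mathbb E_{P'}f\ge(1-\eta)\mathbb E_Pf-\mathfrak h^2(P,P')/\eta. \tag{5}$$

**Lemma 2 (Simulation).** *Suppose $\|(A-A')V^{1/2}\|_{\rm op}\le\sigma\beta$. Let $P$ and $P'$ be the laws of a block under $A$ and $A'$, with the same policy and initial state. Then*

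$$\mathfrak h^2(P,P')\le10\,\mathbb E_Pb\qquad\text{and}\qquad\mathbb E_{P'}b\le18\,\mathbb E_Pb .$$

*Proof.* Let $s_h=\beta^2\sum_{j\le h}\|\phi_j\|^2_{V^{-1}}$, so that $b=\min\{1,s_H\}$. The value of $s_h$ is determined before $x_{h+1}$ is drawn. Let $P''$ be the law of the process that uses $A'$ at step $h$ if $s_h\le1$, and uses $A$ otherwise. By the chain rule,

$$\mathrm{KL}(P\|P'')=\mathbb E_P\sum_h\mathbf 1\{s_h\le1\}\frac{\|(A-A')\phi_h\|^2}{2\sigma^2}\le\tfrac12\mathbb E_Pb .$$

The measures $P'$ and $P''$ agree outside $E=\{s_H>1\}$, so $\mathfrak h^2(P',P'')\le2P''(E)$. Since $P(E)\le\mathbb E_Pb$, inequality (4) gives $\sqrt{P''(E)}\le(1+2^{-1/2})\sqrt{\mathbb E_Pb}$. Therefore

$$\mathfrak h(P,P')\le\big(2^{-1/2}+\sqrt2+1\big)\sqrt{\mathbb E_Pb}\le\sqrt{10\,\mathbb E_Pb}.$$

The second claim follows from (4) with $f=b$, because $(1+\sqrt{10})^2<18$. ∎

The next lemma takes the place of the episodic regret oracle of Wagenmaker et al. (2023).

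**Lemma 3 (Block oracle).** *Run Block repeatedly with a fixed $\eta$, choosing each length and reward from the past. Let block $k$ end at time $t_k$, with realized reward $R_k$ and uncertainty $b_k$. Let $G_k$ be the supremum over policies of its expected reward under $A_\star$, from the state at which it begins. Then always*

$$\sum_{k\le K}b_k\le2\beta_{t_K}^2\gamma_{t_K}. \tag{6}$$

*With probability at least $1-3\delta$, the event of Lemma 1 holds and, for all $K$,*

$$\sum_{k\le K}R_k\ge(1-\eta)^4\sum_{k\le K}G_k-\frac{760\,D_{t_K}}\eta. \tag{7}$$

*Proof.* For $X\succeq0$ of finite rank,

$$\min\{1,\operatorname{tr}X\}\le2\log(1+\operatorname{tr}X)\le2\log\det(I+X).$$

Take $X=V^{-1/2}LV^{-1/2}$. Since $\beta_t\ge1$ is nondecreasing, $b_k\le2\beta_{t_K}^2(\gamma_{t_k}-\gamma_{t_{k-1}})$. Summing gives (6).

Consider a block at whose start $A_\star\in\mathcal C_t$. Write $\mathbb E_\pi$ and $\widehat{\mathbb E}_\pi$ for expectations under $A_\star$ and $\widehat A$, conditional on the past. By (5) and Lemma 2 with $A=\widehat A$, every policy $\pi$ satisfies

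$$\widehat{\mathbb E}_\pi[R+10b/\eta]\ge(1-\eta)\mathbb E_\pi R .$$

The chosen policy $\pi_k$ thus has $\widehat{\mathbb E}_{\pi_k}[R+10b/\eta]\ge(1-\eta)^2G_k$. Now apply (5) and both parts of Lemma 2 with $A=A_\star$:

$$\mathbb E_{\pi_k}R\ge(1-\eta)\widehat{\mathbb E}_{\pi_k}R-\frac{10}\eta\mathbb E_{\pi_k}b\ge(1-\eta)^3G_k-\frac{190}\eta\mathbb E_{\pi_k}b. \tag{8}$$

Let $Y_k\in[0,1]$ be adapted with conditional means $\bar Y_k$, and let $\theta\in(0,1]$. Then $\exp\big(\sum_{k\le K}((1-e^{-\theta})\bar Y_k-\theta Y_k)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ and for all $K$,

$$\sum_{k\le K}Y_k\ge(1-\theta/2)\sum_{k\le K}\bar Y_k-\frac{\log(1/\delta)}\theta .$$

Use this with $(Y_k,\theta)=(R_k,\eta)$ and with $(Y_k,\theta)=(b_k,1)$. Together with (6) and $\log(1/\delta)\le\beta_{t_K}^2/8$, the second application gives

$$\sum_{k\le K}\mathbb E_{\pi_k}b\le\beta_{t_K}^2\big(4\gamma_{t_K}+\tfrac14\big).$$

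Substituting this and (8) into the first application gives (7). ∎

## B Proof of Main Result

**Proof of Theorem 1.** Correctness follows from Lemma 1. Work on the event of Lemma 3. With $R_k=b_k$ and $\eta=1/2$, inequalities (6) and (7) give

$$\sum_{k\le K}G_k\le16(2+1520)D_{t_K}\le25000\,D_{t_K}\quad\text{for all }K. \tag{9}$$

This event does not depend on the target. Fix any $Z$ and $\epsilon$ with $T_{\rm ex}<\infty$.

*Long blocks can be informative.* Suppose block $k$ begins at a time $t<\tau(Z,\epsilon)$. Then there are two elements of $\mathcal C_t$, with difference $\Delta$, and a point $z\in Z$ such that $\|\Delta z\|>\epsilon$. Set

$$v=\frac{3\epsilon\,\Delta^\top\Delta z}{\|\Delta z\|^2}.$$

We have $\langle v,z\rangle=3\epsilon$ and $\|v\|\le3\|\Delta\|_{\rm op}\le6B$, so $v\in\mathcal V$. Also $\|v\|_{V_t}\le3\|\Delta V_t^{1/2}\|_{\rm op}\le6\sigma\beta_t$. By Cauchy–Schwarz, every feature vector satisfies

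$$\beta_t^2\|\phi\|_{V_t^{-1}}^2\ge\frac{\langle v,\phi\rangle^2}{36\sigma^2}.$$

Hence (2) implies $b\ge1/576$. If the block has length at least $T_{\rm ex}$, it follows that $G_k\ge1/1152$.

*The block length stops growing.* Let $H^\circ<2T_{\rm ex}$ be the least power of two that is at least $T_{\rm ex}$. Let $t\le\tau(Z,\epsilon)$ be a block boundary. By (9), at most $1152\cdot25000\,D_t<C_0D_t$ blocks of length $H^\circ$ have been played by time $t$. So the length is not doubled beyond $H^\circ$ at any such boundary.

Each shorter length was used at most $C_0D_t+1$ times. Summing over the lengths gives $t\le4T_{\rm ex}(C_0D_t+1)$. With Proposition 1, this is (3).

For $d_\phi<\infty$, use $D_t\le C\bar D_t$ and the fact that $t\le y\log^2(e+zt)$ implies $t\le Cy\log^2(e+yz)$. ∎

**Proof of Proposition 1.** Take an algorithm as in Definition 1, with $n=T_\star$. Fix an initial state and $v\in\mathcal V$, and extend the algorithm with arbitrary inputs after it stops. Put $s_t=\sum_{j\le t}\langle v,\phi_j\rangle^2$ and $A'=A_\star+e_1v^\top$. Then $\|A'\|_{\rm op}\le7B$ and $\|A'-A_\star\|_Z\ge3\epsilon$.

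Let $P$ and $P'$ be the laws of the first $n$ steps under $A_\star$ and $A'$. Let $P''$ use $A'$ at step $t$ if $s_t<\sigma^2/16$, and $A_\star$ otherwise. As in Lemma 2, $\mathrm{KL}(P\|P'')\le1/32$. By Pinsker's inequality, $P$ and $P''$ are within $1/8$ in total variation. Consider

$$E=\{\tau\le n,\ s_\tau<\sigma^2/16,\ \|\widetilde A-A_\star\|_Z\le\epsilon\}.$$

Correctness at $A'$ gives $P''(E)=P'(E)\le1/16$, so $P(E)\le3/16$. Correctness at $A_\star$ then gives $P(\tau\le n,\ s_\tau<\sigma^2/16)\le1/4$. Since $P(\tau\le n)\ge3/4$, we obtain $P(s_n\ge\sigma^2/16)\ge1/2$. ∎

**Proof of Corollaries 1 and 2.** In Corollary 1, each $v\in\mathcal V$ has $\|Pv\|\ge3\epsilon$. So $m=\lceil\sigma^2/(144\alpha^2\epsilon^2)\rceil$ successful runs of the given policy achieve (2). The expected number of runs needed is at most $m/p$, and Markov's inequality gives $T_{\rm ex}\le H_0\lceil2m/p\rceil$. Corollary 2 follows by solving (3) with $D_t=O(1+\gamma_t^2)$. ∎

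**Proof of Proposition 2.** Work on the event of Lemma 1. Call a block trajectory *$(A,r)$-feasible* if $\|x_{h+1}-A\phi_h\|\le r$ for all $h$. If $b<1$, then $\|(\widehat A-A_\star)\phi_h\|\le\sigma$ at every step. Such a trajectory, if feasible for one of the two models with radius $r$, is feasible for the other with radius $r+\sigma$.

Consider a block of length at least $T_{\rm ex}$ that begins before $\tau$. With $v$ as in the proof of Theorem 1, some policy ensures $b\ge1/576$ on all its $(A_\star,3\sigma)$-feasible trajectories. It therefore does so on all its $(\widehat A,2\sigma)$-feasible trajectories.

The planned policy thus ensures $b\ge1/1152$ on all its $(\widehat A,2\sigma)$-feasible trajectories. The realized trajectory is one of these or has $b=1$. Hence $b_k\ge1/1152$. By (6), at most $2304D_t$ such blocks are played by time $t$. The rest of the proof of Theorem 1 is unchanged. ∎

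## C Experiment Design on a Single Trajectory

**Proof of Theorem 3.** Let $\mu=M/\eta$ and

$$F(V)=\min_{Q\in\mathcal Q}\{\langle Q,V\rangle-\mu\log\det Q\}.$$

For $V\succ0$ the objective is strictly convex with compact sublevel sets, and $\mathcal Q$ contains positive definite matrices. So the minimizer exists, is unique, and is positive definite.

*Progress in one block.* First-order optimality of $Q_k$ gives, for every positive definite $Q\in\mathcal Q$,

$$\langle Q,V\rangle-\mu\log\det Q\ge F(V)+\mu\big(\operatorname{tr}(Q_k^{-1}Q)-\log\det(Q_k^{-1}Q)-d_\phi\big).$$

Add $\langle Q,L\rangle$ to both sides. Over all $Q\succ0$, the resulting right side is minimized at $Q=(Q_k^{-1}+L/\mu)^{-1}$. Hence

$$F(V+L)-F(V)\ge\mu\log\det(I+Q_kL/\mu)\ge\mu\log(1+\eta R_k)\ge(1-\eta)MR_k. \tag{10}$$

*Total progress.* Let $\theta=\lambda/(\lambda+T)$, so that $\theta V_T\preceq V_0$. For any $Q\in\mathcal Q$, the matrix $Q+\theta Q_1$ lies in $\mathcal Q$. Therefore

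$$F(V_T)\le\langle Q,V_T\rangle+\langle Q_1,V_0\rangle-\mu\log\det(\theta Q_1).$$

Taking the infimum over $Q$ gives

$$F(V_T)-F(V_0)\le\Psi(V_T)+\mu d_\phi\log(1+T/\lambda).$$

Sum (10) over the blocks and apply (7), using $G_k\ge\psi_{H,M}/M$. ∎

**Proof of Corollary 3.** Any two transition laws are Gaussians whose means are at most $2B$ apart. Their total variation distance is thus at most some $\vartheta<1$ depending only on $B/\sigma$. The dynamic programming equation is

$$U_H(Q;x)=\sup_u\big\{\|\phi(x,u)\|_Q^2+\mathbb E\,U_{H-1}(Q;A_\star\phi(x,u)+w)\big\}.$$

It shows that the oscillation in $x$ satisfies $\operatorname{osc}U_H\le1+\vartheta\operatorname{osc}U_{H-1}$. So $\rho\le\bar\rho:=1/(1-\vartheta)$.

The same equation shows that $\sup_xU_H$ is subadditive in $H$ and $\inf_xU_H$ is superadditive. By Fekete's lemma, $g(Q)$ exists and $Hg(Q)$ lies between these two quantities. Thus

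$$|U_H(Q;x)-Hg(Q)|\le\rho. \tag{11}$$

Every strategy therefore has $\langle Q,\mathbb E\Lambda_T\rangle\le Tg(Q)+\rho$ for all $Q\in\mathcal Q_0$. With the concavity of $\Psi$, this proves the upper bound.

Each $Q\in\mathcal Q$ dominates some $Q'\in\mathcal Q_0$, and $\langle Q',L\rangle\le H$. So (11) gives $\psi_{H,H}\ge H\psi_\star-\rho$. Since $\psi_\star\le1$, Theorem 3 yields

$$\Psi(V_T)\ge T\psi_\star-H-5\eta T-\rho T/H-CH\bar D_T/\eta .$$

Substitute the stated $H$ and $\eta$. ∎

**Proof of Theorem 4.** Write $g_A$ for the function $g$ of the system $A$. By Pinsker's inequality, $H$-step laws under $A$ and $A'$ are within $\sqrt H\|A-A'\|_{\rm op}/(2\sigma)$ in total variation. By (11), for $A,A'$ of norm at most $B$, every $H$ and every $Q\in\mathcal Q_0$,

$$|g_A(Q)-g_{A'}(Q)|\le\frac{2\bar\rho}H+\frac{\sqrt H\,\|A-A'\|_{\rm op}}{2\sigma}.$$

So $g_A(Q)$ is continuous in $A$, uniformly in $Q$, and $\psi_\star$ is continuous in $A$.

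*Lower bound.* We use the van Trees inequality (Gill and Levit, 1995). For a regular model with Fisher information $J$ and a smooth compactly supported prior with Fisher information $J_0$, the Bayes mean squared error matrix of any estimator dominates $(\mathbb EJ+J_0)^{-1}$.

Here $J=\sigma^{-2}I\otimes\mathbb E_A\Lambda_T$. Take a product prior supported within distance $r$ of $A_\star$, with $J_0=j_rI$. Let $\bar\Lambda$ be the prior average of $\mathbb E_A\Lambda_T$. For small $r$ and every $Q\in\mathcal Q_0$,

$$\mathrm{Risk}_T(r)\ge\frac{\sigma^2}{\Psi(\bar\Lambda+\sigma^2j_rI)}\ge\frac{\sigma^2}{T\sup_{\|A-A_\star\|_{\rm op}\le r}g_A(Q)+\bar\rho+\sigma^2j_rd_\phi}.$$

Multiply by $T$, let $T\to\infty$ and then $r\to0$, and optimize over $Q$.

*Upper bound.* It suffices to consider an arbitrary sequence of true parameters $A_T\to A_\star$. Put $X=V_T/T$ and $f(X)=\operatorname{tr}(WX^{-1})$. By Corollary 3 and continuity, $\Psi(X)\ge\psi_\star-o(1)$ on an event $\mathcal E$ of probability at least $1-3T^{-6}$. Since $\lambda_{\min}(X)\ge\Psi(X)$, we have $(\psi_\star/2)I\preceq X\preceq2I$ on $\mathcal E$ for large $T$.

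Let $\bar X=\mathbb E[X\mid\mathcal E]=\mathbb E\Lambda_T/T+o(1)$. The first part of Corollary 3 gives $\Psi(\bar X)\le\psi_\star+o(1)$. By Jensen's inequality,

$$1/\psi_\star-o(1)\le f(\bar X)\le\mathbb E[f(X)\mid\mathcal E]\le1/\psi_\star+o(1).$$

On $0\prec X\preceq2I$, the second derivative of $f$ in a symmetric direction $\Delta$ is

$$2\operatorname{tr}(WX^{-1}\Delta X^{-1}\Delta X^{-1})\ge\|\Delta\|_F^2/4 .$$

The vanishing Jensen gap therefore forces $\mathbb E[\|X-\bar X\|_F^2\mid\mathcal E]\to0$.

With $S_T$ as in Lemma 1, $\sqrt T(\widehat A_T-A_T)=T^{-1/2}(S_T-\lambda A_T)X^{-1}$. By Burkholder's inequality, $S_T/\sqrt T$ has bounded fourth moments. On $\mathcal E$, the difference $X^{-1}-\bar X^{-1}$ is bounded and tends to zero in probability. Outside $\mathcal E$ we have $\|X^{-1}\|_{\rm op}\le T/\lambda$, so by Cauchy–Schwarz that event contributes $O(T^2\cdot T^{-3})$ to the second moment. Hence

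$$\sqrt T(\widehat A_T-A_T)-T^{-1/2}S_T\bar X^{-1}\to0\quad\text{in }L^2 .$$

Finally, $\operatorname{vec}(S_T)$ has mean zero and covariance $\sigma^2I\otimes\mathbb E\Lambda_T$. So $T$ times the risk equals $\sigma^2f(\bar X)+o(1)$, which tends to $\sigma^2/\psi_\star$. ∎

## D Lower Bound Construction

**Proof of Theorem 2.** Let $r^2=64\log d$ and $\kappa=2r/\sqrt d$, with $d$ large enough that $\kappa\le1$. Choose $q>0$ with $\mathbb P(\mathcal N(0,1)\ge q)=1/d$. States are $x=(x^{(1)},x^{(2)})$, and inputs lie in the unit ball of $\mathbb R^d$. Define

$$a(x)=\begin{cases}1,&x^{(2)}\ge q,\\ d^{-1/2},&\text{otherwise,}\end{cases}\qquad \phi(x,u)=\tfrac1{\sqrt2}\big(a(x)u,\ \mathbf 1\{x^{(1)}\ge r\}\big).$$

We say that the door is *open* when $x^{(1)}\ge r$. For $\xi\in\mathbb R^d$, let $A_\xi$ have first row $(\sqrt2\kappa\xi^\top,0)$ and second row zero. Writing $a_t=a(x_t)$, its dynamics are

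$$x^{(1)}_{t+1}=\kappa a_t\langle\xi,u_t\rangle+w_t^{(1)},\qquad x^{(2)}_{t+1}=w_t^{(2)} .$$

Let $\Xi=\{\xi:\sqrt d/2\le\|\xi\|\le2\sqrt d\}$ and $A'_\xi=A_\xi+3\epsilon\,e_2e_{d+1}^\top$. For $\xi\in\Xi$, both matrices have norm at most $\max\{6r,3\epsilon\}=B$.

*A tailored algorithm is fast.* Fix $\xi\in\Xi$. Play $e_1,\dots,e_d$ in the first $d$ steps. Then play $\xi/\|\xi\|$ until the first time $\tau>d$ at which the door is open. At that time play $0$, observe the next state, and stop. Return the matrix $\widetilde A$ that solves $\widetilde A\phi_t=x_{t+1}$ for $t\in\{1,\dots,d,\tau\}$.

Under any matrix $A$, on the event $\tau<\infty$ and for $t\le d$,

$$(\widetilde A-A)e_{d+1}=\sqrt2\,w_\tau,\qquad(\widetilde A-A)e_t=\frac{\sqrt2}{a_t}\big(w_t-\mathbf 1\{x_t^{(1)}\ge r\}w_\tau\big).$$

The event $\{\tau=t\}$ is determined before $w_t$ is drawn, and $a_t^{-2}\le d$. Hence

$$\mathbb E\big[\|\widetilde A-A\|_F^2\,\mathbf 1\{\tau<\infty\}\big]\le4+16d^2\le20d^2 .$$

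Since $\epsilon=18d$, Markov's inequality shows that this algorithm is $(\epsilon,1/16)$-correct at every $A$.

Under $A_\xi$, the events $\{x_t^{(2)}\ge q,\ w_t^{(1)}\ge0\}$ for $d<t\le4d$ are independent, each with probability $1/(2d)$. Because $\kappa\|\xi\|\ge r$, any one of them forces $\tau\le t+1$. So $\tau\le4d+1$ with probability at least $1-e^{-3/2}>3/4$, from every initial state. Thus $T_\star\le5d$.

*No learner opens the door quickly.* Fix any algorithm, extended with arbitrary inputs after it stops. Start from $x_1=0$, draw $\xi\sim\mathcal N(0,I_d)$, and run it on $A_\xi$ for

$$n=\lfloor d^3/(1024r^2)\rfloor$$

steps. The posterior after $t$ steps is $\mathcal N(m_t,\Sigma_t)$, where $\Sigma_t^{-1}=I+\kappa^2\sum_{s\le t}a_s^2u_su_s^\top$. Since $\mathbb Ea_s^2\le2/d$,

$$\mathbb E\|m_n\|^2=\mathbb E\operatorname{tr}(I-\Sigma_n)\le\mathbb E\operatorname{tr}(\Sigma_n^{-1}-I)\le\frac{8r^2n}{d^2}.$$

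The posterior mean is a martingale, so Doob's inequality gives

$$\mathbb P\Big(\max_{t\le n}\|m_t\|^2\ge d/16\Big)\le\frac{128r^2n}{d^3}\le\frac18 .$$

Suppose $\|m_{t-1}\|^2<d/16$. Given the history and $u_t$, the coordinate $x_{t+1}^{(1)}$ is then Gaussian with mean at most $r/2$ and variance at most $2$. It reaches $r$ with probability at most $e^{-r^2/16}=d^{-4}$.

The door is therefore open at some time $t\le n$ with probability at most $1/8+1/d$. By Chebyshev's inequality, $\mathbb P(\xi\notin\Xi)\le4/d$. So for large $d$ there is a fixed $\xi\in\Xi$ under which the door opens by time $n$ with probability at most $1/4$.

*A correct learner must open the door.* Take $A_\star=A_\xi$ for this $\xi$. Let $E$ be the event that $\tau\le n$ and the door is closed at all times $t\le\tau$. On $E$ the last feature has always been zero, so the laws of the stopped run under $A_\xi$ and $A'_\xi$ agree on $E$.

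These two matrices are $3\epsilon$ apart, so no estimate is $\epsilon$-accurate for both. Correctness at both gives $\mathbb P(E)\le1/8$. Therefore $\mathbb P(\tau\le n)\le3/8$. Since $n\ge cd^3/\log d$ and $T_\star\le5d$, the theorem follows. ∎
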